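# Counting Problems over Incomplete Databases: Dichotomies for All Constant-Free Boolean UCQs and an FPRAS for Uniform Codd Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arenas, Barceló and Monet classified the data complexity of counting the valuations and the completions of an incomplete database that satisfy a self-join-free conjunctive query. They considered eight problems, according to what is counted, whether nulls may repeat, and whether all nulls share one finite domain. We extend all eight dichotomies between FP and #P-hardness to every Boolean union of conjunctive queries without constants, with arbitrary self-joins and arities. The criteria are decidable. Seven are syntactic after minimization. The eighth, for valuations of uniform Codd tables, also involves an algebraic test, because self-joins create a new source of hardness. We also settle the approximation case that those authors left open: for every such query, counting the satisfying completions of a uniform Codd table has a fully polynomial-time randomized approximation scheme (FPRAS).

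## 1 Introduction

**Context.** An incomplete database uses nulls for unknown values. When each null has finitely many possible values, the support for a query can be measured by counting. Arenas, Barceló and Monet [1] initiated the complexity study of such counts. Their dichotomies for exact counting require a single conjunctive query in which no relation is used twice. They asked about arbitrary conjunctive queries, and about the approximability of counting completions of uniform Codd tables. We answer both questions for constant-free Boolean queries, and we also allow unions.

**Problems studied.** For a fixed query $q$, the problem $\mathsf{\#Val}(q)$ counts the assignments of values to nulls that make $q$ true. The problem $\mathsf{\#Comp}(q)$ counts the distinct databases produced by those assignments. The subscript $Cd$ restricts the input to *Codd tables*, where no null is repeated; unrestricted tables are *naive*. The superscript $u$ restricts it to *uniform* tables, where all nulls have the same domain.

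**Our dichotomies for exact counting.** Throughout, a UCQ is a Boolean union of conjunctive queries without constants. After minimizing it, we look for three patterns in its disjuncts:

- a *loop* is a variable occurring twice in one atom;
- a *join* is a variable occurring in two atoms;
- a *link* is an atom with two distinct variables, each of which also occurs in another atom.

**Theorem 1.1.** *For every UCQ $q$, each of the eight problems is #P-hard if the corresponding condition in Table 1 holds, and is in FP otherwise. All the conditions are decidable.*

| | Valuations, non-uniform | Valuations, uniform | Completions, non-uniform | Completions, uniform |
|---|---|---|---|---|
| **Naive** | loop or join | loop or link | always | a relation of arity $\geq2$ |
| **Codd** | join | link, or a non-separable clause | always | a relation of arity $\geq2$ |

*Table 1. The hard cases. Clauses and separability are defined in Section 3.2.*

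The patterns alone do not suffice. On uniform Codd tables, counting valuations is hard for $T(x,y,y)\wedge T(z,x,x)$ and tractable for $T(x,y,y)\wedge T'(z,x,x)$.

The column for uniform valuations takes most of the work; the others are short extensions of [1]. Self-joins are usually eliminated by giving each variable its own set of values. A uniform domain prevents this, since every null can take values intended for other variables.

**Our results for approximate counting.**

**Theorem 1.2.** *For every UCQ $q$, the problem $\mathsf{\#Comp}^u_{Cd}(q)$ has an FPRAS.*

This was left open in [1] even for $R(x,y)$. It completes Table 2, and shows that restricting to Codd tables does help when counting completions approximately.

| | Valuations (from [1]) | Completions, non-uniform | Completions, uniform |
|---|---|---|---|
| **Naive** | always | never | exactly when all relations are unary |
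| **Codd** | always | never | **always** |

*Table 2. Existence of an FPRAS for UCQs, assuming NP ≠ RP.*

**Organization of the article.** Section 2 fixes notation. Sections 3 and 4 prove Theorem 1.1, and Section 5 proves Theorem 1.2. Sections 6 and 7 discuss related work and remaining questions.

## 2 Preliminaries

**Queries.** A database is a finite set of facts. We identify a conjunctive query (CQ) with its nonempty set of atoms, all of positive arity. A UCQ holds in a database if some disjunct has a homomorphism to it. Otherwise the database is a *non-model*.

A UCQ is *minimized* if every endomorphism of a disjunct is an automorphism and no disjunct maps to another. An equivalent minimized UCQ can be computed. Inputs are over the relations of the query as originally written, and the arity condition in Table 1 refers to these relations.

We write $\mathrm{at}(x)$ for the set of atoms containing $x$. A CQ is *hierarchical* if any two of these sets are nested or disjoint.

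**Incomplete databases.** A table $D$ is a set of facts over constants and nulls. Each null has an explicitly listed, finite, nonempty domain. In a uniform table the common domain is $\mathsf{dom}$. As in [1], constants of $D$ may lie *inside* or *outside* $\mathsf{dom}$. A valuation $\nu$ chooses a value for every null, and the resulting set of facts $\nu(D)$ is a completion. A fact without nulls is *ground*. Copies of a fact always use fresh nulls.

**Counting.** Hardness is under polynomial-time Turing reductions. Let $Z_q(D)$ be the number of valuations that falsify $q$. Computing it is equivalent to $\mathsf{\#Val}(q)$, which is in #P. We write $[\cdot]$ for the indicator of a condition.

Suppose that $\theta_1,\dots,\theta_N$ are known, distinct and nonzero. The values of $\sum_i c_i\theta_i^k$ for $1\le k\le N$ determine the $c_i$ through a Vandermonde system. We call this *interpolation*. Iterating it handles any fixed number of independent exponents.

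## 3 Dichotomies for counting valuations

In this section $q$ is a minimized UCQ. We use a standard observation (see [14]).

**Lemma 3.1.** *Let $B$ be a disjunct of $q$ and $c:I\to B$ a homomorphism. Then $I\models q$ if and only if there is a homomorphism $h:B\to I$ with $c\circ h=\mathrm{id}$.*

*Proof.* A disjunct mapping to $I$ maps to $B$, so it is $B$. For any $h:B\to I$, the map $c\circ h$ is an automorphism. Precompose $h$ with its inverse. ∎

Our reductions single out one or two variables $x,y$ of $B$. We write $\delta(a)$ or $\delta(a,b)$ for the result of substituting for them in an atom $\delta$. The other variables serve as constants outside all domains.

### 3.1 The complexity in the non-uniform case

We use the #P-hardness of counting 3-colourings [16] and of counting perfect matchings in 3-regular bipartite graphs [8].

**Proposition 3.2.** *If $q$ has a loop, then $\mathsf{\#Val}^u(q)$ is #P-hard.*

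*Proof.* Let $x$ be repeated in the atom $\alpha$ of a disjunct $B$. Take $\mathsf{dom}=\{1,2,3\}$ and the facts $\delta(i)$ for $i\in\mathsf{dom}$ and $\delta\in B\setminus\{\alpha\}$. For each edge $uv$ of a graph without isolated vertices, add $\alpha$ with $\bot_u$ at the first position of $x$ and $\bot_v$ at its other positions. By Lemma 3.1, the falsifying valuations are the proper 3-colourings. ∎

**Proposition 3.3.** *If $q$ has a join, then $\mathsf{\#Val}_{Cd}(q)$ is #P-hard.*

*Proof.* Let $x$ occur in distinct atoms $\alpha,\beta$ of $B$, with $t$ occurrences in $\beta$. Let $(X,Y,E)$ be a 3-regular bipartite graph with $n$ vertices on each side. Take $\delta(b)$ for all $b\in Y$ and $\delta\in B\setminus\{\alpha,\beta\}$.

For each $a\in X$, add $\alpha$ with the positions of $x$ filled by distinct nulls ranging over the neighbours of $a$. For each $b\in Y$, add $k$ copies of $\beta$ with these positions filled by distinct nulls ranging over $\{b,*\}$, where $*$ is fresh.

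By Lemma 3.1, $q$ holds exactly when both $\alpha(b)$ and $\beta(b)$ are produced for some $b$. Let $c_j$ count the valuations of the $\alpha$-facts that produce $\alpha(b)$ for exactly $j$ vertices $b$. Then
$$Z_q=\sum_j c_j\big((2^t-1)^j\,2^{t(n-j)}\big)^k .$$
Interpolation gives $c_n$, the number of perfect matchings. ∎

**Theorem 3.4 (dichotomy).** *$\mathsf{\#Val}(q)$ is #P-complete if $q$ has a loop or a join. $\mathsf{\#Val}_{Cd}(q)$ is #P-complete if $q$ has a join. In the remaining cases these problems are in FP.*

*Proof.* Only tractability remains. Without loops and joins, the truth of $q$ depends only on which relations are nonempty. Without joins, $q$ is a Boolean combination of a fixed number of one-atom sentences. The facts of a Codd table are valued independently, and each has polynomially many instances. Process them in turn, keeping one count for each set of one-atom sentences satisfied so far. ∎

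### 3.2 The complexity in the uniform case

#### 3.2.1 Queries with links

For non-hierarchical queries, we make the unintended valuations cancel modulo a prime.

**Proposition 3.5.** *If some disjunct of $q$ is not hierarchical, then $\mathsf{\#Val}^u_{Cd}(q)$ is #P-hard.*

*Proof.* For a bipartite graph $H=(U,V,E)$, let $A(H)$ be the sum of $(-1)^{|I|}$ over its independent sets $I$. Computing the reduced Euler characteristic of a simplicial complex from its vertices and facets is #P-hard [21]. Take $U$ to be the vertices and $V$ the facets, with non-membership as adjacency. Summing over $I\cap V$ first turns $A(H)$ into the sum of $(-1)^{|I|}$ over the non-faces, which is that characteristic. So computing $A(H)$ is #P-hard.

Choose a disjunct $B$, variables $x,y$, and atoms $\alpha\in\mathrm{at}(x)\setminus\mathrm{at}(y)$, $\beta\in\mathrm{at}(y)\setminus\mathrm{at}(x)$ and $\gamma\in\mathrm{at}(x)\cap\mathrm{at}(y)$. Let $p>|U|$ be prime. The domain is a disjoint union of classes $C_u\cong\mathbb Z_p$ for $u\in U$ and $C_v\cong\mathbb Z_{p^2}$ for $v\in V$. The ground facts are
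$$\delta(a,b)\qquad(\delta\in B\setminus\{\alpha,\beta\},\ uv\in E,\ a\in C_u,\ b\in C_v).$$

A *configuration* consists of a choice for $\alpha$ and a choice for $\beta$. For $\alpha$ there are two cases.

- If $x$ is repeated in $\alpha$, we choose a function $g:\bigcup_uC_u\to\mathsf{dom}$. For every $a$, we add $\alpha(a)$ with its first $a$ replaced by $g(a)$.
- If $x$ occurs once, we choose a set $I\subseteq\mathsf{dom}$ of a prescribed size $ip$, where $0\le i\le|U|$. We add $\alpha(a)$ for all $a\in I$.

The choice for $\beta$ is analogous, with sizes $jp^2$ for $0\le j\le|V|$.

The oracle lets us count the falsifying configurations. The first case uses one null for each $a$. In the second, $k$ copies of $\alpha(\bot)$ produce a given $I$ in as many ways as there are surjections from $k$ elements onto $I$. For $0\le k\le|\mathsf{dom}|$ this is an invertible triangular system, as in [1]. We invert it separately for $\alpha$ and $\beta$.

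The $p$-group $\mathbb Z_p^U\times\mathbb Z_{p^2}^V$ acts by translating the classes independently. It preserves the ground facts and permutes the falsifying configurations. Modulo $p$, only fixed configurations contribute.

In a fixed function, $g(a)$ lies in the class of $a$. Otherwise, translating the class of $g(a)$ would move $g(a)$ and fix $a$. Thus $g$ is a translation on each class. Call the class *active* if this translation is zero. The number of nonzero translations of a class is $-1$ modulo $p$.

A fixed set is a union of classes, which we call active. Since $|U|<p$, a union of size $ip$ consists of $i$ classes from $U$, and a union of size $jp^2$ consists of $j$ classes from $V$.

The database of a fixed configuration therefore maps to $B$, by sending the classes $C_u$ to $x$ and the classes $C_v$ to $y$. By Lemma 3.1 and the presence of $\gamma$, it is a non-model exactly when the active vertices are independent in $H$. Where sizes were prescribed, sum over them with signs $(-1)^{|U|-i}$ and $(-1)^{|V|-j}$. The result is $(-1)^{|U|+|V|}A(H)$ modulo $p$. Chinese remaindering over polynomially many polynomially bounded primes recovers $A(H)$. ∎

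For hierarchical queries, we add ground facts until the unintended values can be controlled.

**Proposition 3.6.** *If all disjuncts of $q$ are hierarchical and $q$ has a link, then $\mathsf{\#Val}^u_{Cd}(q)$ is #P-hard.*

*Proof.* In a hierarchical CQ, a link yields two atoms sharing two variables. Choose a disjunct $B$, distinct atoms $\alpha,\beta$, and distinct variables $x,y$ occurring in both. Let $x$ occur $t$ times in $\beta$, and $y$ occur $s$ times in $\alpha$. Make the choice, over all disjuncts, so that $(t,s)$ is lexicographically least. Let $\Pi$ be the set of other variables of $\alpha$ and $\beta$. Call a CQ *small* if it has no more atoms than the largest disjunct.

*The ground part.* Consider databases $G\supseteq B\setminus\{\alpha,\beta\}$, with $x,y$ treated as elements. For disjoint sets $X,Y$ of fresh constants, put
$$G[X,Y]=\{\delta(a,b):\delta\in G,\ a\in X,\ b\in Y\}.$$
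A *marking* adds one of $\alpha(a,b)$ and $\beta(a,b)$ for each pair $(a,b)$. Call $G$ *admissible* if every marking of every $G[X,Y]$ is a non-model. By Lemma 3.1, $B\setminus\{\alpha,\beta\}$ is admissible.

Up to renaming, there are finitely many small CQs whose constants lie in $\Pi\cup\{x\}$ or lie in $\Pi\cup\{y\}$. Fix an admissible $G$ that satisfies a maximal set of them.

Let $(X,Y,E)$ be a bipartite graph of maximum degree 3 with $|X|=|Y|=n$. We will count its perfect matchings. By adding isolated edges, assume that $n\ge5$ is odd. Take four more constants $a_\alpha,a_\beta,b_\alpha,b_\beta$. Let $G_0$ consist of $G[X\cup\{a_\alpha,a_\beta\},\,Y\cup\{b_\alpha,b_\beta\}]$ and the facts
$$\alpha(a,b_\alpha),\quad\beta(a,b_\beta),\quad\alpha(a_\alpha,b),\quad\beta(a_\beta,b)\qquad(a\in X,\ b\in Y).$$
It remains a non-model after any marking of $X\times Y$. Set $\mathsf{dom}=X\cup Y$.

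**Claim 3.7.** *Let $H\supseteq G_0$ be a non-model and $z\in\mathsf{dom}$. Every small CQ with constants in $\Pi\cup\{z\}$ that holds in $H$ holds in $G_0$.*

Assume $z\in X$; the other case is symmetric. Let $H'$ be a copy of $H$ in which $\Pi$ is fixed, $z$ becomes $x$, and all other elements are fresh. It suffices to show that $G\cup H'$ is admissible. Maximality then makes the CQ true in $G$ with $x$ in place of $z$, and hence true in $G_0$.

Let $I$ be a marking of $(G\cup H')[X',Y']$. On elements outside $X'\cup Y'$, let $\pi$ send the fresh elements of $H'$ to their originals and fix the rest. Then $\pi$ maps the facts avoiding $X'\cup Y'$ into $H$.

For each $w\in X'\cup Y'$, the map $\pi$ extends to a homomorphism $\pi_w$ from the facts containing $w$ to $H$. For $w\in X'$, send $w$ to $z$, and send each $b\in Y'$ to $b_\alpha$ or $b_\beta$ according to the mark of $(w,b)$. For $w\in Y'$, send $w$ to any element of $Y$ and use $a_\alpha,a_\beta$ likewise.

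Suppose that $h$ maps a disjunct to $I$. The maximal sets $\mathrm{at}(u)$ with $h(u)\in X'\cup Y'$ are disjoint. On each of them use $\pi_{h(u)}\circ h$, and elsewhere use $\pi\circ h$. A variable mapped into $X'\cup Y'$ occurs within just one of these sets, so the maps agree on shared variables. Thus $H\models q$, a contradiction. This proves the claim.

A *cell* is a fact over $\Pi\cup\mathsf{dom}$. Two distinct cells *clash* if they are the images, under one map, of two atoms of a disjunct, and these atoms share two variables mapped to distinct elements of $\mathsf{dom}$.

**Claim 3.8.** *Let $C,C'$ be disjoint sets of cells with no clash between them. If $G_0\cup C$ and $G_0\cup C'$ are non-models, so is $G_0\cup C\cup C'$.*

Otherwise, take a homomorphism $h$ from a disjunct to the union, with the fewest atoms mapped outside $G_0\cup C'$. Some atom $\delta$ maps into $C\setminus G_0$. By Claim 3.7, $h(\delta)$ contains two distinct elements of $\mathsf{dom}$.

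List the variables of $\delta$ by decreasing $\mathrm{at}(\cdot)$. Let $u$ be the first one mapped into $\mathsf{dom}$, and $v$ the first one mapped into $\mathsf{dom}\setminus\{h(u)\}$. All atoms of $\mathrm{at}(v)$ contain $u$ and $v$, so none maps into $C'$. A variable occurring both inside and outside $\mathrm{at}(v)$ precedes $v$ in the list, so it maps into $\Pi\cup\{h(u)\}$. Claim 3.7, applied to $G_0\cup C$, lets us remap $\mathrm{at}(v)$ into $G_0$ while keeping the images of these variables. This contradicts the choice of $h$ and proves the claim.

*The nulls.* For each $a\in X$, add a *row fact*: $\alpha$ with $a$ for $x$ and distinct nulls at the $s$ positions of $y$. For each $b\in Y$, add $k$ copies of a *column fact*: $\beta$ with $b$ for $y$ and distinct nulls at the $t$ positions of $x$. Call their instances row cells and column cells.

Suppose that a column cell $c$ of $b$ clashes with $c'$. One of the two shared variables maps to some $w\ne b$, and $w$ occurs at most $t$ times in $c$. Minimality of $t$ forces $c=\beta(w,b)$. The other variable then maps to $b$, and minimality of $s$ forces at least $s$ occurrences of $b$ in $c'$. We obtain:

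- if $c'$ is a row cell, then $w\in X$ and $c'=\alpha(w,b)$;
- if $c'$ is a column cell, the same reasoning applied to $c'$ gives $w\in Y$ and $c'=\beta(b,w)$.

To neutralize clashes of the second kind, fix a regular tournament on $Y$. For each arc $(b,b')$, choose a maximal set $C_{bb'}\subseteq\{\beta(b,b'),\beta(b',b)\}$ such that $G_0\cup C_{bb'}$ is a non-model. Since $G_0$ is invariant under permutations of $Y$, we can use the same rule on every arc. The ground part of the table is
$$G_1=G_0\cup\bigcup C_{bb'}\cup\{\beta(a,b):(a,b)\in(X\times Y)\setminus E\}.$$

*The count.* Fix a valuation of the row facts, producing a set $R$ such that $G_1\cup R$ is a non-model. Call a column cell $c$ *allowed* if:

1. $G_0\cup\{c\}$ is a non-model;
2. $c$ is not one of the cells left out when choosing a set $C_{bb'}$;
3. $c$ is not $\beta(a,b)$ with $\alpha(a,b)\in R$.

Adding any other column cell makes $q$ true. Conversely, an allowed cell that is not yet present clashes with no row or column cell that is present. By Claim 3.8, allowed cells can therefore be added one by one without making $q$ true.

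By symmetry and regularity, each column has the same number $M$ of cells satisfying conditions 1 and 2. This number is computable in polynomial time, and $M\ge n$ because it counts all $\beta(a,b)$ with $a\in X$. Put $i_b=|\{a:\alpha(a,b)\in R\}|$. Such pairs $(a,b)$ must be edges, so $i_b\le3$. Hence
$$Z_q=\sum\Big(\prod_{b\in Y}(M-i_b)\Big)^k,$$
where the sum is over the row valuations for which $G_1\cup R$ is a non-model.

The product has polynomially many possible values, all positive. Interpolation counts the row valuations for which it equals $(M-1)^n$. Both $M$ and $M-2$ exceed 1 and are coprime to $M-1$. So this value excludes $i_b\in\{0,2\}$, and then forces $i_b=1$ for all $b$. These row valuations are perfect matchings.

Every perfect matching is counted. Its cells, together with the facts $\beta(a,b)$ on non-edges, form part of a marking. The sets $C_{bb'}$ can then be added one by one using Claim 3.8. ∎

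#### 3.2.2 Queries without links

A connected CQ without links is a *star*. Either it has one atom, or its atoms all contain one variable, the *centre*, and share no other variable.

Suppose that $q$ has no link. Write it in conjunctive normal form over the connected components of its disjuncts and apply inclusion–exclusion, as in [9]. After merging equivalent terms and deleting zero coefficients, we get
$$[I\not\models q]=\sum_jc_j\,[I\not\models\varphi_j],$$
where the $\varphi_j$ are pairwise inequivalent minimized unions of stars. We call them the *clauses* of $q$.

**Lemma 3.9.** *On uniform tables, naive or Codd, $Z_q$ reduces to the functions $Z_{\varphi_j}$, and each $Z_{\varphi_j}$ reduces to $Z_q$.*

*Proof.* The first assertion is immediate. For a ground database $G$ on fresh constants, connectedness gives
$$Z_q(D\cup G)=\sum_jc_j\,[G\not\models\varphi_j]\,Z_{\varphi_j}(D).$$
The functions $G\mapsto[G\not\models\varphi_j]$ are distinct characters of the monoid of databases under disjoint union, so they are linearly independent. A fixed list of databases $G$ therefore gives an invertible system. ∎

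Fix a clause $\varphi$. A *label* is a unary query obtained from an atom of a disjunct with at least two atoms, by leaving only the centre free. A fact *gives* a label to an element if it witnesses the label at that element.

A set $\tau$ of labels is *safe* if gluing disjoint copies of its atoms at their centres produces a non-model of $\varphi$. A database is a non-model exactly when no fact satisfies a one-atom disjunct and every element receives a safe set of labels. Indeed, the glued database of an element's labels maps to the database, while a match of a larger star gives an unsafe set to the image of its centre.

Inclusion–exclusion over the maximal safe sets yields a finite family $\Sigma$ and nonzero integers $\mu(\chi)$ with
$$[\tau\text{ is safe}]=\sum_{\chi\in\Sigma}\mu(\chi)\,[\tau\subseteq\chi].$$
We call the members of $\Sigma$ *spins*. They are intersections of maximal safe sets, so they are safe and closed under implication between labels. Every safe set is contained in a spin.

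Let $\sigma$ assign a spin to every constant of $D$ and every element of $\mathsf{dom}$. A ground fact is *compatible* with $\sigma$ if it satisfies no one-atom disjunct and gives each element only labels in that element's spin. Expanding the safety condition at each element gives
$$Z_\varphi(D)=\sum_\sigma\ \prod_c\mu(\sigma_c)\cdot\big|\{\nu:\text{all facts of }\nu(D)\text{ are compatible with }\sigma\}\big|.\tag{1}$$
Let $\mathbf n(\sigma)\in\mathbb N^\Sigma$ count the elements of $\mathsf{dom}$ of each spin.

#### 3.2.3 Naive tables

**Theorem 3.10 (dichotomy).** *$\mathsf{\#Val}^u(q)$ is #P-complete if $q$ has a loop or a link, and is in FP otherwise.*

*Proof.* Hardness follows from Propositions 3.2, 3.5 and 3.6. Otherwise, consider a clause. Its one-atom disjuncts only test nonemptiness, and each label says that an element occurs in a certain column. Let $\tau_c$ and $\tau_\bot$ be the labels of the columns in which $c$ and $\bot$ occur in $D$. Unless a one-atom disjunct holds, the summand of (1) is
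$$\prod_c\mu(\sigma_c)[\tau_c\subseteq\sigma_c]\ \cdot\ \prod_\bot\ \sum_{\chi\supseteq\tau_\bot}\mathbf n(\sigma)_\chi .$$
Fix one of the polynomially many vectors $\mathbf n$. The second product is then constant. The sum of the first product over all $\sigma$ with $\mathbf n(\sigma)=\mathbf n$ is a coefficient of a product of constants and linear forms in $|\Sigma|$ variables. It is computable in polynomial time. ∎

#### 3.2.4 Codd tables

The *shape* of a fact $f$ records its relation, its null positions, the equalities among its constants, and which constants are inside $\mathsf{dom}$. There are finitely many shapes.

Given spins $\bar\chi$ for the constants of $f$, the number of compatible instances of $f$ is a polynomial $\Phi_f(\bar\chi;\mathbf n)$ in $\mathbf n$, determined by the shape. To compute it, sum over the equality patterns of the values of the nulls and over the spins of the new values. Each compatible choice contributes a product of falling factorials. For Codd tables, (1) becomes
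$$Z_\varphi(D)=\sum_\sigma\ \prod_c\mu(\sigma_c)\prod_{f\in D}\Phi_f(\sigma|_f;\mathbf n(\sigma)).\tag{2}$$

Let $f^\circ$ replace the nulls of $f$ by distinct fresh values. The labels that $f^\circ$ gives to a constant of $f$ are its *sure labels* from $f$. Every instance gives them too. We have the following property.

($\star$) *$\Phi_f(\bar\chi;\cdot)$ is zero if $f^\circ\models\varphi$ or if $\bar\chi$ omits a sure label. Otherwise it is nonzero, and its homogeneous part of highest degree does not depend on $\bar\chi$.*

Indeed, that part comes from the instances with distinct new values. It equals $\prod_\bot\sum_{\chi\supseteq\lambda_\bot}\mathbf n_\chi$, where $\lambda_\bot$ is the safe set that $f^\circ$ gives to the value of $\bot$.

Consider a constant with a prescribed label set $\tau$. If it is inside $\mathsf{dom}$, its *live* spins are all spins containing $\tau$.

If it is outside, call two spins containing $\tau$ *twins* when exchanging them at this constant changes no polynomial $\Phi_f$. Here $f$ ranges over the shapes whose sure labels at this constant lie in $\tau$, and the other constants have arbitrary spins. A spin is *live* if $\mu$ has nonzero sum on its twin class. When $\tau$ is the set of sure labels of the constant in $D$, the other spins vanish or cancel in (2).

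**Definition 3.11.** A clause is *separable* if the following holds for every shape $f$ and every choice of label sets containing the sure labels of its constants. On live spins, $\Phi_f$ factors as $\prod_a\phi_a(\chi_a)$, up to a scalar, with one function $\phi_a$ for each constant $a$ of $f$. Scalars and values lie in the field $\mathbb Q(\mathbf n)$.

This says that finitely many explicit tensors have rank at most one. It is decided by checking that the $2\times2$ minors of their flattenings are zero polynomials.

**Example 3.12.** For $T(x,y,y)\wedge T(z,x,x)$, the labels are $P(x)=\exists y\,T(x,y,y)$ and $Q(x)=\exists z\,T(z,x,x)$. The spins are $\{P\}$, $\{Q\}$ and $\emptyset$. For distinct $a,b\in\mathsf{dom}$,
$$\Phi_{T(a,b,\bot)}=|\mathsf{dom}|-1+[P\in\chi_a][Q\in\chi_b].$$
So this clause is not separable. In contrast, every clause is separable when all arities are at most 2, since a fact with two constants is then ground.

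**Proposition 3.13.** *If $\varphi$ is separable, then $Z_\varphi$ is in FP on uniform Codd tables.*

*Proof.* Prescribe to each constant the union of its sure labels in $D$, and restrict (2) to live spins. Fix $\mathbf n$. Vanishing of minors survives evaluation at $\mathbf n$, so each factor becomes a product of rational functions of single spins. The sum over assignments with count vector $\mathbf n$ is now a coefficient of a product of linear forms, as in Theorem 3.10. ∎

**Proposition 3.14.** *If $\varphi$ is not separable, then $Z_\varphi$ is #P-hard on uniform Codd tables.*

*Proof.* Take a shape $f$ and label sets violating the definition. All live sets are nonempty, so the label sets are safe. By ($\star$), $\Phi_f$ is nowhere zero on live spins. A nowhere-zero tensor is a product if all its two-dimensional slices have rank one. Hence there are constants $a,b$ of $f$, and live spins for its other constants, that leave a matrix $\Psi$ of rank at least two. Let $\tau_a,\tau_b$ be their label sets and $K_a,K_b$ their sets of live spins.

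*Step 1: fixing spins.* Attach the glued database of a safe set $\tau$ to a constant $c$, using fresh outside constants. After summing over the fresh constants, this multiplies the summand of (2) by $[\tau\subseteq\sigma_c]$. The matrix $([\tau\subseteq\chi])_{\tau,\chi\in\Sigma}$ is unitriangular. So linear combinations of oracle calls fix the spins of any bounded number of constants. Keep a supply of such *pinned* constants, inside and outside, sufficient to fill any fact with any spins.

We can also add $\mathbf m_\chi$ otherwise unused domain elements of each spin $\chi$, for any polynomially bounded $\mathbf m$. These elements are interchangeable, so expanding their linear combinations leaves only polynomially many different oracle calls. Up to a known nonzero factor, this replaces $\mathbf n(\sigma)$ in (2) by $\mathbf m+\mathbf n(\sigma)$, where $\mathbf n(\sigma)$ now counts the other domain elements.

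*Step 2: the table.* We reduce from counting independent sets in a 3-regular graph $H=(V,E)$, which is #P-hard [13]. For each $v\in V$, take constants $a_v,b_v$, inside or outside as $a,b$ are. Attach $\tau_a$ to $a_v$ and $\tau_b$ to $b_v$. Add the following groups of facts, pinning all unspecified constants.

1. One group contains $f$, realizing $\Psi$, on $(a_v,b_v)$ for every $v$.
2. One group contains the same fact on $(a_u,b_v)$ for every ordered adjacent pair $(u,v)$.
3. Consider a shape with a distinguished constant, inside or outside as $a$ is, whose sure labels lie in $\tau_a$. Fixing spins for its other constants gives a function $U:K_a\to\mathbb Q[\mathbf n]$. By ($\star$), $U$ is zero or nowhere zero. For each nonzero $U$, one group applies this fact to every $a_v$. There are corresponding groups for the $b_v$.
4. For each nonzero polynomial $F=\Phi_g(\bar\chi;\cdot)$, one group consists of a single fact realizing $F$, with all its constants pinned.

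The number of groups is bounded. Non-live spins cancel, so $\sigma$ ranges over assignments of live spins to the $a_v$ and $b_v$. The *weight* of $\sigma$ is the product of its values of $\mu$.

*Step 3: what the oracle reveals.* Let $P_j^\sigma(\mathbf m)$ be the product of the factors of group $j$, evaluated at $\mathbf m+\mathbf n(\sigma)$. It is a nonzero polynomial in $\mathbf m$. It is determined by $\mathbf n(\sigma)$ and by how many facts of the group receive each tuple of spins. We can therefore list polynomially many candidates for it, each of polynomial degree in $|\Sigma|$ variables.

Search a grid of polynomial size for a point $\mathbf m$ where no candidate vanishes and distinct candidates differ. Such a point exists because the product of the candidates and their nonzero differences has polynomial degree. Repeat group $j$ exactly $k_j$ times and interpolate. This gives the total weight of the assignments having each list $(P_j^\sigma)_j$.

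Let $\Lambda$ be the group of vectors in $\mathbb Z^\Sigma$ under whose translations all the polynomials $F$ are invariant. A polynomial that is periodic in a direction is constant in that direction, so $\mathbb Z^\Sigma/\Lambda$ is torsion-free. The groups of type 4 reveal $\mathbf n(\sigma)$ modulo $\Lambda$. We can thus undo the translation in every $P_j^\sigma$, and read off the multiplicity of any fixed irreducible polynomial in the untranslated product.

*Step 4: selecting two states.* For $\chi\in K_a$, let $\mathbf u(\chi)$ list the multiplicities of the irreducible factors of all the $U(\chi)$. Define $\mathbf v(\chi')$ on $K_b$ likewise. Step 3 reveals $\sum_v\mathbf u(\sigma_{a_v})$ and $\sum_v\mathbf v(\sigma_{b_v})$.

Some $2\times2$ minor of $\Psi$ is nonzero. Its two products have the same highest-degree part by ($\star$), so they are not proportional. Hence there is an irreducible polynomial whose multiplicity $J(\chi,\chi')$ in $\Psi(\chi,\chi')$ has a nonzero mixed difference
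$$\kappa=J(\chi_1,\chi_1')-J(\chi_1,\chi_0')-J(\chi_0,\chi_1')+J(\chi_0,\chi_0').$$

The columns and rows of $\Psi$ occur among the functions of type 3. So $J(\cdot,\chi')$ is a coordinate of $\mathbf u$, and $J(\chi,\cdot)$ is a coordinate of $\mathbf v$. A linear function that is nonconstant on a polytope is nonconstant on one of its edges. Applying this twice, we may assume that $\mathbf u(\chi_0),\mathbf u(\chi_1)$ are the ends of an edge of $\operatorname{conv}\mathbf u(K_a)$, and that $\mathbf v(\chi'_0),\mathbf v(\chi'_1)$ are the ends of an edge of $\operatorname{conv}\mathbf v(K_b)$.

Since edges are faces, the revealed sums tell us whether all $\mathbf u(\sigma_{a_v})$ and $\mathbf v(\sigma_{b_v})$ lie on these edges. Keep only such assignments, and let $s_v,t_v\in[0,1]$ be their positions along the edges. There $J$ is affine in each argument, so it equals $\kappa st$ plus an affine function of $(s,t)$. As $H$ is regular, we learn
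$$\sum_vs_v,\qquad\sum_vt_v,\qquad\sum_vs_vt_v,\qquad\sum_{(u,v):\,uv\in E}s_ut_v .$$
Now keep the assignments with
$$\sum_v\big(s_v(1-t_v)+t_v(1-s_v)\big)=0,\qquad\sum_{(u,v):\,uv\in E}s_ut_v=0,\qquad\sum_vs_v=i .$$
The first equation says that $s_v=t_v\in\{0,1\}$ for all $v$. The others say that $\{v:s_v=1\}$ is an independent set of size $i$.

*Step 5: the weights do not cancel.* Record $\mathbf n(\sigma)$ by a monomial $\xi^{\mathbf n(\sigma)}$ in the integral domain $\mathbb Z[\mathbb Z^\Sigma/\Lambda]$. Up to a known monomial, the total weight of the retained assignments is
$$N_i\,(w_1w_1')^i\,(w_0w_0')^{|V|-i},$$
where $N_i$ is the number of independent sets of size $i$, and
$$w_s=\sum_{\chi\in K_a:\ \mathbf u(\chi)=\mathbf u(\chi_s)}\mu(\chi)\,\xi^{\mathbf e_\chi}.$$
Here $\mathbf e_\chi$ is a unit vector, and the monomial is omitted if $a$ is outside. The $w_s'$ are defined likewise from $b$. It remains to show that these four elements are nonzero, for then we recover every $N_i$.

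Suppose that $a$ is outside. By ($\star$), two spins have the same vector $\mathbf u$ exactly when all the functions $U$ agree on them, that is, when they are twins. So $w_s\ne0$ by liveness.

Suppose that $a$ is inside. We show that distinct spins give distinct monomials. Take a label $\ell\in\chi\setminus\chi'$, exchanging the two spins if needed. Its atom is a non-model, since $\{\ell\}$ is safe. Put distinct nulls at the positions of its centre, and outside constants for its other variables. Give these constants spins containing the labels that the atom gives them. Evaluating the resulting polynomial $F$ on a one-element domain gives $F(\mathbf e_\chi)=1$ and $F(\mathbf e_{\chi'})=0$. Thus $\mathbf e_\chi-\mathbf e_{\chi'}\notin\Lambda$, and $w_s\ne0$.

The same arguments apply to $b$. ∎

Propositions 3.5, 3.6, 3.13 and 3.14, together with Lemma 3.9, give the last dichotomy of this section.

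**Theorem 3.15 (dichotomy).** *$\mathsf{\#Val}^u_{Cd}(q)$ is in FP if $q$ has no link and all its clauses are separable. Otherwise it is #P-complete.*

## 4 Dichotomies for counting completions

We use three results of [1, Sections 4 and 5.2] on counting *all* completions of a table with one relation.

- For unary non-uniform Codd tables, the problem is #P-hard and has no FPRAS unless NP = RP.
- For binary uniform Codd tables, it is #P-hard.
- For binary uniform naive tables, it has no FPRAS unless NP = RP.

**Theorem 4.1 (dichotomy).** *For every UCQ $q$, the problems $\mathsf{\#Comp}(q)$ and $\mathsf{\#Comp}_{Cd}(q)$ are #P-hard. The problems $\mathsf{\#Comp}^u(q)$ and $\mathsf{\#Comp}^u_{Cd}(q)$ are #P-hard if $q$ mentions a relation of arity at least 2, and are in FP otherwise.*

*Proof.* Store a unary or binary table in a relation of $q$ of sufficient arity, padding with a fixed constant. Add a ground copy of a disjunct on fresh constants. The number of completions is unchanged, and all of them satisfy $q$. This parsimonious reduction proves hardness, and also the negative entries of Table 2.

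Suppose that all relations are unary and the table is uniform. For $c\in\mathsf{dom}$, let $g(c)$ be the set of relations containing $c$ in $D$. A candidate completion specifies the set $t(c)\supseteq g(c)$ of relations containing $c$. Group the candidates by the number of elements with each pair $(g(c),t(c))$. There are polynomially many groups, and their sizes are products of multinomial coefficients. By symmetry, being a completion and satisfying $q$ depend only on the group.

To test whether a representative is a completion, classify the nulls by the sets of relations in which they occur. Process the domain elements in turn, recording how many nulls of each class have been used. The sets of the nulls assigned to $c$, together with $g(c)$, must have union $t(c)$. All nulls must be used at the end. This dynamic program has polynomially many states. ∎

This completes the proof of Theorem 1.1.

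## 5 Approximating the number of completions

We derive Theorem 1.2 from a result on matroids. We write $S+e$ and $S-e$ for adding and removing an element.

**Theorem 5.1.** *For every fixed $\Delta\ge1$ there is a constant $N_0$ with the following property. Let a matroid on $n$ elements be given by an independence oracle. Let $P_1,\dots,P_m$ be sets of size at least $N_0$, with each element in at most $\Delta$ of them. Assume that*

(E) *if $S$ is independent and $S\cap P_i=\emptyset$, then $S+e$ is independent for every $e\in P_i$.*

*Then counting the independent sets that meet every $P_i$ has an FPRAS. These sets can also be sampled within total variation distance $\varepsilon$ of uniform in time polynomial in $n$ and $1/\varepsilon$.*

Any independent set can be *repaired*: for $i=1,\dots,m$, if the current set misses $P_i$, add a uniformly random element of $P_i$. By (E), the result is independent. We construct weights on the starting set that make the result exactly uniform. We then show that these weights are positive and can be sampled.

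### 5.1 Inverting the repair procedure

Define matrices indexed by all subsets of the ground set. Put $J_i(S,S+e)=1/|P_i|$ if $S$ misses $P_i$, $e\in P_i$, and $S$ meets every $P_j$ with $j<i$ that contains $e$. All other entries are zero. Then $J_i^2=0$. With $\mathbf 1$ the all-ones row vector, define
$$W=\mathbf 1\,(I-J_m)\cdots(I-J_1),\qquad\text{so that}\qquad W(I+J_1)\cdots(I+J_m)=\mathbf 1 .$$

**Lemma 5.2.** *If $T$ meets every $P_i$, then $\sum_{S\subseteq T}W(S)\Pr[S\text{ is repaired to }T]=1$.*

*Proof.* Every run of the repair procedure is a path in the expansion of $(I+J_1)\cdots(I+J_m)$, with the same weight. Conversely, suppose that a path takes the identity at step $i$ while missing $P_i$. By the definition of the later matrices, it never adds an element of $P_i$. So every path ending in $T$ is a run of the procedure. ∎

**Lemma 5.3.** *If $N_0$ is large enough in terms of $\Delta$, then $W>0$. Moreover, $V=\log W$ satisfies, for all $T$ and $e\in T$,*
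$$|V(T)-V(T-e)|\le\tfrac18,\qquad\sum_{e'\in T-e}\big|V(T)-V(T-e)-V(T-e')+V(T-e-e')\big|\le\tfrac18.\tag{3}$$
*The value $V(T)$ can be computed to additive error $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$.*

*Proof.* For a subfamily $Y$ of the $P_i$, define $W_Y$ as above using only the members of $Y$, and with each matrix $J_i$ multiplied by a complex variable $z$. Expanding the product gives
$$W_Y(T)=\sum_R\ \prod_{P\in R}\frac{-z}{|P|}.\tag{4}$$
The sum is over the $R\subseteq Y$ for which the following process succeeds. Start with $T$ and visit the members of $R$ in increasing order. Each must contain exactly one element of the current set, which is then deleted. After this deletion, every earlier member of $Y$ containing that element must still meet the current set.

Fix $T$ and put $T_X=T\cap\bigcup X$. By (4), $W_Y(T)$ depends only on $T_Y$. It is multiplicative over disjoint subfamilies whose sets $T_Y$ are disjoint, and members missing $T$ have no effect.

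Call a nonempty subfamily $X$ *$T$-connected* if all its members meet $T$ and they form a connected graph, where members sharing an element of $T$ are adjacent. For such $X$, write $a=|T_X|$, so that $|X|\le\Delta a$.

At most $2^{\Delta a}$ connected subfamilies with this value of $a$ contain a given $P$. To see this, explore $T_X$ starting from $T\cap P$, and record at each element which of its sets belong to $X$. The same exploration lists these subfamilies.

*Small coefficients.* Put $u(X)=\sum_{Y\subseteq X}(-1)^{|X\setminus Y|}W_Y(T)$, so that $W_Y(T)=\sum_{X\subseteq Y}u(X)$. The function $u$ is multiplicative over components, and vanishes if a member of $X$ misses $T$.

Substitute (4) and fix $R$. The deleted elements do not depend on $Y$. If some $P\in X$ still meets the final set, then $P\notin R$ and its presence in $Y$ is irrelevant, so these terms cancel. Every surviving term therefore deletes all of $T_X$. Thus $u(X)$ is a scalar multiple of $z^{|T_X|}$, and for connected $X$,
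$$|u(X)|\le4^{|X|}(|z|/N_0)^a\le(4^\Delta|z|/N_0)^a .$$

*No zeros.* Let $|z|\le\rho:=N_0/(3\cdot16^\Delta)$. We show by induction on $|Y|$ that $W_Y\ne0$ and that $|W_Y/W_{Y-P}-1|\le\frac12$ for all $P\in Y$. Separating the component containing $P$ gives
$$W_Y-W_{Y-P}=\sum_{\substack{X\subseteq Y\ T\text{-connected}\\ P\in X}}u(X)\,W_{Y\setminus N(X)},$$
where $N(X)$ consists of the at most $\Delta a$ members meeting $T_X$. By induction, $|W_{Y\setminus N(X)}/W_{Y-P}|\le2^{\Delta a}$. Hence
$$|W_Y/W_{Y-P}-1|\le\sum_{a\ge1}(16^\Delta\rho/N_0)^a=\tfrac12 .$$
So $W_Y$ has an analytic logarithm on the disc, vanishing at $z=0$ and of modulus at most $|Y|$. Once $\rho>1$, continuity along $[0,1]$ gives $W_Y>0$ at $z=1$.

*The logarithm.* Put $\psi(X,T)=\sum_{Y\subseteq X}(-1)^{|X\setminus Y|}\log W_Y(T)$. By multiplicativity, it vanishes unless $X$ is $T$-connected.

Expand each logarithm as a formal series in the terms $u(X')$ with $X'\neq\emptyset$. The alternating sum retains only products whose subfamilies $X'$ cover $X$. So $\psi$ vanishes to order at least $a$ at $z=0$. On the disc, $|\psi|\le2^{|X|}|X|\le4^{\Delta a}$. The Schwarz lemma gives, at $z=1$,
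$$|\psi(X,T)|\le\theta^a,\qquad\theta:=4^\Delta/\rho .$$

Now $V(T)=\sum_X\psi(X,T)$. A subfamily contributes to the first difference in (3) only if it is $T$-connected and $e\in T_X$. It contributes to a mixed difference only if also $e'\in T_X$. Each of the at most four terms has modulus at most $\theta^{\max(1,a-2)}\le\theta^{a/3}$, provided $\theta<1$. Both quantities in (3) are therefore at most
$$4\Delta\sum_{a\ge1}a\,2^{\Delta a}\,\theta^{a/3}.$$
Choose $N_0$ so that this is at most $1/8$. This also ensures $\rho>1$ and $2^\Delta\theta\le\frac12$.

Finally, omitting all terms with $a>L$ changes $V(T)$ by at most $m2^{-L}$. The remaining terms can be listed, and evaluated from (4), in time $2^{O(\Delta L)}$ times a polynomial. Since $m\le\Delta n$, it suffices to take $L=O(\log(n/\varepsilon))$. ∎

### 5.2 Sampling the weighted independent sets

The next proof uses a discrete Bochner identity [4, 12]. We keep its squared second-difference term, which absorbs the perturbation.

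**Lemma 5.4.** *Let $w=\exp V$, with $V$ as in Lemma 5.3. The distribution proportional to $w$ on the independent sets can be sampled within distance $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$.*

*Proof.* All sets in the sums below are independent. For a function $f$, put $g_e(S)=f(S+e)-f(S)$ and
$$A(S)=\sum_{e\notin S}\frac{w(S+e)}{w(S)}\,g_e(S),\qquad B(S)=\sum_{e\in S}g_e(S-e).$$
The generator $\mathcal Lf=A-B$ is irreducible and reversible with respect to $w$. Its Dirichlet form is $\mathcal E=\sum_S\sum_{e\notin S}w(S+e)g_e(S)^2$.

Let $\sum'$ range over $S$ and ordered pairs of distinct $e,e'\notin S$ such that $T=S+e+e'$ is independent. Direct expansion gives
$$\sum wB^2=\mathcal E+{\sum}'w(T)\,g_e(S+e')\,g_{e'}(S+e),\qquad\sum wAB={\sum}'w(T)\,g_e(S+e')\,g_{e'}(S).$$
Put $h=g_e(S+e')-g_e(S)=g_{e'}(S+e)-g_{e'}(S)$. It follows that
$$\sum w(\mathcal Lf)^2=\mathcal E+{\sum}'w(T)h^2+\sum wA^2-{\sum}'w(T)\,g_e(S)\,g_{e'}(S).\tag{5}$$

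The elements that can be added to $S$ split into the parallel classes of the contraction by $S$. Two of them can be added together exactly when their classes differ. In $A(S)^2$, the terms within each class form a square. Dropping these squares gives
$$\sum wA^2\ge{\sum}'w(T)(1+\kappa)\,g_e(S)\,g_{e'}(S),\qquad\kappa=\frac{w(S+e)\,w(S+e')}{w(S)\,w(T)}-1 .$$
By (3), $\sum_{e'\in T-e}|\kappa|\le\frac14$ for fixed $T$ and $e$. Use the symmetry between $e$ and $e'$, and then $g_e(S)^2\le2h^2+2g_e(T-e)^2$. The last two terms of (5) together are at least
$$-{\sum}'w(T)\,|\kappa|\,g_e(S)^2\ \ge\ -\tfrac12{\sum}'w(T)h^2-\tfrac12\mathcal E .$$
Thus $\sum w(\mathcal Lf)^2\ge\mathcal E/2$. Applied to eigenfunctions, this shows that the spectral gap is at least $1/2$.

By (3), every transition rate is at most 2. So $I+\mathcal L/(4n)$ is a lazy reversible chain with gap at least $1/(8n)$. Its stationary probabilities are at least $8^{-n}$. It therefore mixes in $O(n(n+\log(1/\varepsilon)))$ steps. Lemma 5.3 lets us simulate each step with any inverse-polynomial error, which suffices. ∎

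*Proof of Theorem 5.1.* Sample an independent set with probability proportional to $W$, and repair it. Subsets of independent sets are independent, so by Lemma 5.2 the result is uniform on the required sets. Lemma 5.4 implements this within distance $\varepsilon$.

For counting, let $Z_i$ be the number of independent sets meeting $P_1,\dots,P_i$. Adding a fixed element of $P_i$ injects those counted by $Z_{i-1}$ that miss $P_i$ into those counted by $Z_i$. Hence $Z_i/Z_{i-1}\in[\frac12,1]$, and the sampler for $P_1,\dots,P_{i-1}$ estimates this ratio.

To estimate $Z_0$, delete the ground elements one at a time and use the sampler with the empty family. These ratios also lie in $[\frac12,1]$. Estimating all $m+n$ ratios to relative error $O(\varepsilon/(m+n))$ gives an FPRAS. ∎

### 5.3 Uniform Codd tables

*Proof of Theorem 1.2.* Let $r$ be the largest arity, and take $N_0$ for $\Delta=2^r$. For a fact $f\in D$, let $P(f)$ be its set of ground instances.

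Call a set of ground facts independent if its members can be assigned to distinct facts of $D$ of which they are instances. This defines a transversal matroid, and independence is tested by bipartite matching. As observed in [1, Section 6.1], a set is a completion exactly when it has such a matching and meets every $P(f)$. The matched facts produce its members, and each remaining fact repeats one of them.

We first count and sample the family $\mathcal C_F$ of completions containing a given set $F$ of ground facts. We may assume that $F$ includes the ground facts of $D$. If $F$ is not independent, then $\mathcal C_F$ is empty.

Suppose that $|\mathsf{dom}|\ge N_0$. Contract $F$, and take the distinct sets $P(f)$ that are disjoint from $F$. They satisfy the hypotheses of Theorem 5.1:

- Each has size at least $N_0$, because $f$ contains a null.
- A ground fact lies in at most $2^r$ of them, because $P(f)$ is determined by any one of its members and the null positions of $f$.
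- If $S\cup F$ is independent and misses $P(f)$, its matching leaves $f$ unused. So (E) holds.

Suppose instead that $|\mathsf{dom}|<N_0$. Put two ground facts in the same block if they become equal when all their entries from $\mathsf{dom}$ are replaced by one marker. Each block has at most $N_0^r$ facts, and each $P(f)$ lies in one block. A member of $\mathcal C_F$ is a separate choice of a subset of each block met by some $P(f)$. The valid subsets are found by enumeration and the test above. So we can count and sample directly.

Finally, the completions satisfying $q$ form the union of the families $\mathcal C_F$, where $F$ ranges over the images of the disjuncts in the constants of $D$ and $\mathsf{dom}$. There are polynomially many such $F$, and we apply the union estimator of Karp, Luby and Madras [17]. Choose $F$ with probability proportional to $|\mathcal C_F|$, sample $S\in\mathcal C_F$, and test whether $F$ is the first image contained in $S$. The success probability is the desired count divided by $\sum_F|\mathcal C_F|$. Unless all the families are empty, it is at least the reciprocal of the number of images. Inverse-polynomial accuracy in the counts and samplers therefore yields an FPRAS. ∎

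## 6 Related work

**Counting over uncertain data.** The closest work is [1], which introduced the eight problems. Our loops, joins and links correspond to its forbidden patterns, with links covering both $R(x)\wedge S(x,y)\wedge T(y)$ and $R(x,y)\wedge S(x,y)$. We know of no later classification of these problems with self-joins, and of no earlier solution to its open approximation case.

Self-joins have been handled in other models. Dalvi and Suciu [9] classify UCQs on tuple-independent databases, and Maslowski and Wijsen [19] classify the counting of repairs for CQs under unary keys. In those models the input lists the alternatives for each uncertain fact. A uniform table does not give a reduction that control.

**Methods for exact counting.** Lemma 3.9 follows the principle that the terms of a linear combination can be recovered from an oracle for their sum, as in Chen and Mengel [5]. Discarding non-fixed configurations modulo a prime is standard in modular counting [11]. Summing over the numbers of elements of each type is familiar from symmetric model counting [3].

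**Methods for approximate counting.** Independent sets of one matroid can be counted approximately by [2], and common bases of two matroids by [7, 20]. Completions must also meet several overlapping families of sets. The counting local lemma of [18] treats constraints over independent variables, whereas our underlying measure comes from a matroid. Our proof uses none of these theorems.

The induction in Lemma 5.3 follows Dobrushin's argument for polymer models [10], and truncating such expansions is the algorithmic method of [15]. Lemma 5.4 combines the Bochner method [4, 12] with the parallel-class observation used for matroids in [2, 6]. The additional idea here is to invert the repair procedure, which turns the hard constraints into a small perturbation.

## 7 Final remarks

For constant-free Boolean UCQs, all eight problems of [1] are now classified, both exactly and for approximation. The proof of Theorem 1.2 also applies to queries with constants and inequalities, since it only needs a polynomial list of witnesses. We have not extended Theorem 1.1 to those queries. Two further questions are whether separability has a short syntactic description, and how the classification changes when the uniform domain is fixed.
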